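# Which Diffusion Curves Can a Social Network Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evolutionary game model of information diffusion due to Jiang, Chen and Liu, several standard large networks give the same monotone diffusion curve. On networks of large uniform degree, the birth-death (BD), death-birth (DB) and imitation (IM) rules also agree. We ask which curves occur on an arbitrary connected, undirected, unweighted network. We consider the large degree (mean-field) dynamics, with payoffs summed over neighbors and users seeded independently.

The final reach equals that of the complete network unless disagreement pays strictly more than either kind of agreement. In that remaining case, DB and IM still give a nearly monotone curve with the usual limit whenever $\alpha k_{\max}$ is small, where $\alpha$ is the selection intensity and $k$ denotes degree. BD does so whenever $\alpha k_{\max}^2/k_{\min}$ is small.

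This scale is sharp, and beyond it BD is universal. Suppose the seeding density differs from the equilibrium. Then every continuous curve that starts at the seeding density and has a limit is approximated, for all time, on a suitable stochastic block model with $\alpha k_{\max}$ arbitrarily small. The same holds for periodic curves, up to a slow drift of phase. The random process follows these curves for a time exponential in the number of users.

## I. Introduction

The spread of a message through a social network is usually observed as one curve, the proportion of users forwarding it over time. Advertisers and analysts rely on this curve to judge the message, although they seldom know the network behind it. It is therefore important to know how much of the curve is due to the message and how much to the network.

For example, Jiang, Chen and Liu [1] model forwarding as a two-strategy game with a symmetric payoff matrix. Their approximations lead to the same equation on complete, uniform degree, Erdős–Rényi and Barabási–Albert networks when the degrees or the network are large. They fit it to Twitter hashtags and read off the popularity of each hashtag. Their comparison of update rules assumes uniform degree, and their treatment of non-uniform degree assumes the BD rule and no degree correlations. We ask what remains when the network is unrestricted.

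Related work falls into two categories. The first obtains simple dynamics. Ohtsuki and Nowak [2] derived a replicator equation on regular graphs by pair approximation. Cox, Durrett and Perkins [3] proved reaction-diffusion limits on lattices. Chen [4] proved replicator limits for DB under mixing assumptions, with a stationary distribution comparable to the uniform one. Como, Fagnani and Zino [5] proved convergence for potential games on undirected community networks, with rewards determined by the whole population. Griffin, Semonsen and Belmonte [6] found neither cycling nor chaos in the network replicator equation of a $2\times2$ game.

The second category obtains complicated dynamics. Smale [7] did so for competing species. Andrade, Frongillo and Piliouras [8] approximated arbitrary flows over finite horizons by replicator dynamics, designing a large payoff matrix for each flow. Nowak and May [9] observed spatial chaos under deterministic imitation of the best neighbor. Ibsen-Jensen, Chatterjee and Nowak [10] proved hardness results for fixation on graphs.

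These complicated behaviors use designed interactions or strong selection. Here the game is a fixed $2\times2$ game of common interest, selection is weak, and one undirected graph carries both payoffs and imitation. The initial state is homogeneous, and the observable is the overall proportion of forwarders. We show that, in the large degree dynamics, DB and IM are then rigid on every connected network. In contrast, for anti-coordination payoffs and seeding away from equilibrium, BD can approximate an arbitrary differential equation. We also determine the order of degree heterogeneity at which this becomes possible.

Our construction uses two known ideas. Under BD, low degree users control their high degree neighbors [11], [12]. Also, networks of sigmoid units approximate continuous functions and flows [13], [14].

Section II formulates the model and treats the payoffs for which the final reach never depends on the network. Sections III and IV give the rigidity and universality results. Section V concludes, and the longer proofs are in the appendices.

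## II. Diffusion Dynamics over Large Degree Networks

### A. Graphical Evolutionary Game Formulation

A network is a connected simple graph with $N\ge2$ users and degrees $k_i$. User $i$ forwards ($s_i=1$) or does not ($s_i=0$). Both ends of an edge receive the same payoff: $u_{ff}$ if both forward, $u_{fn}$ if exactly one does, and $u_{nn}$ if neither does. All three lie in $(0,1)$. Put
$$U_f(y)=u_{ff}y+u_{fn}(1-y),\qquad U_n(y)=u_{fn}y+u_{nn}(1-y),\qquad \Delta=U_f-U_n .$$

As in [1, Appendix A], fitness is $1-\alpha$ plus $\alpha$ times the total payoff. We divide it by $1-\alpha$ and write
$$w=\frac{\alpha}{1-\alpha},\qquad \delta_j=wk_j,\qquad \delta=wk_{\max}.$$
Let $y_j$ be the average state of the neighbors of $j$. The fitness of $j$ is then $\Psi_j^f=1+\delta_jU_f(y_j)$ or $\Psi^n_j=1+\delta_jU_n(y_j)$, according to its strategy.

We run the update rules in continuous time. User $i$ copies user $j$, whose fitness is $\Psi_j$, at rate $Q_{ij}\Psi_j/Z_i$:

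| Rule | Nonzero entries $Q_{ij}$ | $Z_i$ |
|---|---|---|
| BD | $1/k_j$ for $j\sim i$ | $1$ |
| DB | $1/k_i$ for $j\sim i$ | $\sum_jQ_{ij}\Psi_j$ |
| IM | $1/(k_i+1)$ for $j\sim i$ or $j=i$ | $\sum_jQ_{ij}\Psi_j$ |

The sequence of updates is the usual discrete one. For small $\delta$, a unit of time contains about $N$ updates.

Initially, users forward independently with probability $x_0\in(0,1)$. Let $X(t)$ be the proportion of forwarders, and define
$$\Theta=\max_i\sum_jQ_{ij}.$$
Under DB and IM, $\Theta=1$. Under BD, $\Theta$ is the largest temperature in the sense of [11], and $1\le\Theta\le k_{\max}/k_{\min}$.

### B. Population Dynamics

For $x\in[0,1]^N$, let $y_j=k_j^{-1}\sum_{l\sim j}x_l$ and $\overline\Psi_j=x_j\Psi_j^f+(1-x_j)\Psi_j^n$. Use $\overline\Psi_j$ in place of $\Psi_j$ in $Z_i$. The mean-field dynamics are
$$\dot x_i=\Phi_i(x):=\frac1{Z_i}\sum_jQ_{ij}\big[x_j\Psi^f_j(1-x_i)-(1-x_j)\Psi^n_jx_i\big],\qquad x_i(0)=x_0. \tag{1}$$
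Equivalently,
$$\Phi_i(x)=\frac1{Z_i}\sum_jQ_{ij}\big[\overline\Psi_j(x_j-x_i)+\delta_jx_j(1-x_j)\Delta(y_j)\big]. \tag{2}$$
The cube $[0,1]^N$ is invariant. At a configuration $s\in\{0,1\}^N$, $\Phi(s)$ is the exact drift of the process.

We call $\bar x(t)=N^{-1}\sum_ix_i(t)$ the *diffusion curve*. The following lemma, of a standard type (compare [15]), justifies the name.

***Lemma 1:*** Given $T,\Theta_0,\epsilon>0$, there is $k_0$ such that
$$\Pr\Big(\sup_{t\le T}|X(t)-\bar x(t)|>\epsilon\Big)\le\epsilon$$
whenever $\delta\le1$, $\Theta\le\Theta_0$ and $k_{\min}\ge k_0$.

*Proof:* See Appendix A.

### C. Dominance and Coordination Payoffs

***Theorem 1:*** Suppose $u_{fn}\le\max(u_{ff},u_{nn})$. For every network, rule and $w>0$, the solution of (1) behaves as follows.

- If $\Delta(x_0)>0$, then $x_i(t)\ge x_0$ and $x_i(t)\to1$ for all $i$.
- If $\Delta(x_0)<0$, then $x_i(t)\le x_0$ and $x_i(t)\to0$ for all $i$.
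- If $\Delta(x_0)=0$, the solution is constant.

*Proof:* The hypothesis excludes $\Delta(0)>0>\Delta(1)$. Since $\Delta$ is affine, $\Delta(x_0)>0$ therefore implies $\Delta>0$ on $[x_0,1)$.

Suppose $x_i=\min_lx_l\in[x_0,1)$. Every term of (2) is nonnegative. The term of a neighbor $j$ is positive: either $x_j>x_i$, or $x_j=x_i\in(0,1)$ and $x_0\le y_j<1$. By compactness, the minimum increases at a rate bounded away from zero while it lies in $[x_0,1-\epsilon]$. This proves the first case. The second follows by exchanging the strategies, and the third is immediate from (2). ∎

**Remarks:** For these payoffs, the complete network predicts the direction and final reach of diffusion on every network. From now on we assume the remaining, anti-coordination, case
$$u_{fn}>\max(u_{ff},u_{nn}), \tag{3}$$
which includes Cases 2 and 3 in the experiments of [1]. Then
$$\Delta(y)=\kappa(x^*-y),\qquad \kappa=2u_{fn}-u_{ff}-u_{nn},\qquad x^*=\frac{u_{fn}-u_{nn}}{\kappa}\in(0,1).$$
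Up to the unit of time, the equation of [1] is
$$\dot z=\kappa z(1-z)(x^*-z). \tag{4}$$
A message is popular in the sense of [1], meaning $u_{ff}>u_{nn}$, exactly when $x^*>1/2$.

## III. Rigid Diffusion Dynamics over Non-uniform Degree Networks

Under (3), a user's forwarding can discourage users at distance two, so (1) need not preserve order. Nevertheless, its solution stays close to a monotone one, uniformly in time and in the network.

***Theorem 2:*** Assume (3). There are $\eta_0,C>0$, depending only on the payoffs and $x_0$, with the following property. For every network and each of the three rules, if
$$\eta:=\sqrt{\delta\Theta}\le\eta_0,$$
then the solution of (1) satisfies $x_i(t)\to x^*$ for all $i$. Moreover, there are monotone functions $\xi_i$, starting at $x_0$ and taking values between $x_0$ and $x^*$, such that
$$|x_i(t)-\xi_i(t)|\le C\eta\qquad\text{for all $i$ and all }t\ge0 .$$

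*Proof:* See Appendix B.

**Remarks:** No assumption is made on mixing times, communities or degree correlations. For DB and IM, the hypothesis says only that $\delta$ is small, so that all fitness values are close to $1$. For BD, it holds when $wk_{\max}^2/k_{\min}$ is small. The next section shows that the extra factor for BD is necessary.

## IV. Universal Diffusion Dynamics over Non-uniform Degree Networks

### A. General Case

Under BD, the payoff of a user is decided by its most numerous neighbors, while its strategy can be decided by its low degree neighbors. One community can therefore affect another without being affected in return, although every edge is undirected.

We use the maximum norm. A Lipschitz path $z$ in $[0,1]^D$ is an *$\epsilon$-solution* of $\dot z=H(z)$ if, for some $t_0\in[0,\epsilon]$,
$$|z(t)-x_0\mathbf 1|\le\epsilon\quad\text{for }t\le t_0,\qquad |\dot z-H(z)|\le\epsilon\quad\text{for almost all }t\ge t_0 .$$
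A *stochastic block model* divides the users into a fixed number of blocks and joins pairs independently, with probabilities depending only on their blocks.

***Theorem 3:*** Let $\mathcal U$ be a compact set of payoff matrices satisfying (3). Let $\mathcal I\subset(0,1)$ be a compact interval lying strictly below all their equilibria $x^*$. Let $h:[0,1]^D\times[0,1]\to\mathbb R^D$ be continuous, and let $\epsilon>0$. There is a constant $K$ with the following property.

For every $\delta_0>0$ there are $\tau,c>0$ and a sequence of stochastic block models with $N\to\infty$, each with a selection intensity and $D$ marked blocks, such that the following hold with probability tending to one.

(a) The network is connected, the first marked block contains at least $(1-\epsilon)N$ users, and
$$k_{\min}\ge cN,\qquad \delta\le\delta_0,\qquad \delta\,k_{\max}/k_{\min}\le K .$$

(b) For every payoff matrix in $\mathcal U$ and every $x_0\in\mathcal I$, the averages of the BD solution $x_i(\tau t)$ over the marked blocks form an $\epsilon$-solution, on $[0,\infty)$, of
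$$\dot z_l=\kappa z_l(1-z_l)\,h_l(z,x^*),\qquad l=1,\dots,D. \tag{5}$$

(c) For every such payoff matrix and $x_0$, the BD process has the following property with probability at least $1-e^{-cN}$. The proportions of forwarders in the marked blocks at time $\tau t$ stay within $\epsilon$ of an $\epsilon$-solution of (5) for all $t\le e^{cN}$.

*Proof:* See Appendix C.

**Remarks:** The network alone can thus replace the factor $x^*-z$ in (4) by any continuous function, in any dimension. Exchanging the strategies gives the same result when $\mathcal I$ lies above all the equilibria. Seeding at $x^*$ must be excluded, because $x^*\mathbf 1$ is a rest point of (1) on every network.

### B. Two Special Cases

Fix $\mathcal U$ as above, a seeding density $x_0$ below all its equilibria, and $\epsilon>0$.

***Corollary 1 (prescribed curves):*** Let $g:[0,\infty]\times[0,1]\to[0,1]$ be continuous, with $g(0,\cdot)=x_0$. The networks of Theorem 3 can be chosen so that, under BD and for every payoff matrix in $\mathcal U$,
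$$|\bar x(\tau t)-g(\kappa t,x^*)|\le\epsilon\qquad\text{for all }t\ge0 .$$

***Corollary 2 (recurring waves):*** Let $g:\mathbb R\to[0,1]$ be continuous with period $1$ and $g(0)=x_0$. The networks of Theorem 3 can be chosen so that, under BD and for every payoff matrix in $\mathcal U$,
$$|\bar x(\tau t)-g(\varphi(t))|\le\epsilon\qquad\text{for all }t\ge0,$$
for some Lipschitz phase $\varphi$ with $|\varphi(0)|\le\epsilon$ and $|\dot\varphi-\kappa|\le\epsilon$.

Both conclusions also hold with $X$ in place of $\bar x$, for $t\le e^{cN}$, with probability at least $1-e^{-cN}$.

*Proof:* See Appendix D.

**Remarks:** Consider the payoffs $(u_{ff},u_{fn},u_{nn})=(0.6,0.8,0.4)$ and $(0.4,0.8,0.6)$ from [1], with $x_0=0.1$. Their equilibria are $2/3$ and $1/3$. Corollary 1 gives one network on which the BD curve of the popular message eventually stays below $1\%$, while that of the unpopular message eventually stays above $99\%$. If $\delta_0$ is small, the DB and IM curves on that same network, at the same intensity, converge to $2/3$ and $1/3$.

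The condition in Theorem 2 is also sharp in order. Since $K$ does not depend on $\delta_0$, these examples have $\delta(k_{\max}/k_{\min})^\beta\le K^\beta\delta_0^{1-\beta}$ for $0\le\beta<1$. Hence, for BD, smallness of $\delta\Theta$ cannot be replaced by smallness of $\delta\Theta^\beta$, or even of $\delta(k_{\max}/k_{\min})^\beta$.

## V. Conclusion

In the large degree dynamics with independent seeding, the final reach predicted in [1] is correct on every connected network under weak DB or IM selection. Under BD it is correct for dominance and coordination payoffs, and for anti-coordination payoffs when $\delta\Theta$ is small. Without that last condition, a network can impose any convergent or periodic curve, so the curve alone does not reveal popularity.

The networks that do this are large, specially designed and degree-correlated. They do not contradict the approximations of [1] for uncorrelated networks. We have not treated bounded degrees or diffusion from a single seed.

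## Appendix A: Proof of Lemma 1

Write $\Phi_i=a_i(1-x_i)-b_ix_i$ as in (1). In the process, $s_i$ is reset to $1$ at rate $a_i(s)$ and to $0$ at rate $b_i(s)$, where $a_i+b_i\le2\Theta$. Drive these resets by independent Poisson measures for the different users. Use the same measures and initial states to drive chains $\tilde s_i$ with the deterministic rates $a_i(x(t))$ and $b_i(x(t))$. The $\tilde s_i$ are independent, and $\mathbb E\tilde s_i(t)=x_i(t)$.

Let $p(t)$ be the maximum over $i$ of the probability that $s_i$ and $\tilde s_i$ have differed by time $t$. Independence gives
$$\mathbb E|y_j(\tilde s)-y_j(x)|\le k_{\min}^{-1/2},\qquad \operatorname{Var}\sum_jQ_{ij}\Psi^f_j(x)\tilde s_j\le\Theta/k_{\min},$$
and likewise with $\Psi_j^n$. Compare $s$ with $\tilde s$, and then $\tilde s$ with $x$. Since $Z_i\ge1$, we get
$$\mathbb E\big(|a_i(s)-a_i(x)|+|b_i(s)-b_i(x)|\big)\le C\Theta\big(p(t)+k_{\min}^{-1/2}\big)$$
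with an absolute constant $C$. The left side bounds the expected rate at which a first difference appears at $i$. Gronwall's inequality gives $p(T)\le e^{C\Theta T}k_{\min}^{-1/2}$.

The average $\tilde X$ of the $\tilde s_i$ satisfies $\mathbb E\sup_{t\le T}|X-\tilde X|\le p(T)$. At each time, $\tilde X$ has mean $\bar x$ and variance at most $1/N$. Its jumps have size $1/N$ and are dominated in number by a Poisson process of rate $2\Theta N$, while $|\dot{\bar x}|\le2\Theta$. Chebyshev's inequality on a fine time grid now shows that $\sup_{t\le T}|\tilde X-\bar x|\to0$ in probability, uniformly over the networks considered. ∎

## Appendix B: Proof of Theorem 2

Exchanging the strategies if necessary, assume $x_0\le x^*$. Constants depend only on the payoffs and $x_0$. Note that $\delta\le\eta^2$ is small. Define
$$(Lx)_i=\sum_jQ_{ij}(x_j-x_i),\qquad \Gamma_i=\sum_jQ_{ij}(x_j-x_i)^2,\qquad d_i=\sum_jQ_{ij}\delta_j .$$
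For all three rules, $0<d_i\le\delta$, and $Q_{jl}\ge1/(2k_{\max})$ when $l\sim j$. Hence
$$\delta_j(y_j-x_j)^2\le w\sum_{l\sim j}(x_l-x_j)^2\le2\delta\,\Gamma_j. \tag{6}$$

Put $\overline U(x,y)=xU_f(y)+(1-x)U_n(y)$. Equation (1) reads $\dot x=Lx+R(x,y)$, where
$$R_i(x,y)=\frac1{Z_i}\sum_jQ_{ij}\delta_j\big[x_jU_f(y_j)-\hat x_i\overline U(x_j,y_j)\big].$$
Here $\hat x_i=x_i$ for BD, and $\hat x_i=(Qx)_i$ for DB and IM. Regard $x$ and $y$ as separate variables in the cube. Then $|R_i|\le d_i$, and
$$\begin{aligned}|R_i(x,y)-R_i(x,x)|&\le C\sum_jQ_{ij}\delta_j|y_j-x_j|,\\ |R_i(x,x)-R_i(x',x')|&\le Cd_i|x-x'|.\end{aligned} \tag{7}$$

### A. A Monotone System

Let $F(x)=Lx+R(x,x)$, and let $\xi$ solve $\dot\xi=F(\xi)$ with $\xi(0)=x_0\mathbf 1$. Set
$$P_i(x)=\sum_jQ_{ij}x_j\big(1+\delta_jU_f(x_j)\big),\qquad W_i(x)=\sum_jQ_{ij}\big(1+\delta_j\overline U(x_j,x_j)\big).$$
Then $F_i=P_i-x_iW_i$ for BD, and $F_i=P_i/W_i-x_i$ for DB and IM. The cube is invariant because $0\le P_i\le W_i$.

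For $j\ne i$, the derivative $\partial F_i/\partial x_j$ is a positive multiple of $Q_{ij}(1+O(\delta))$, so it is nonnegative. By Kamke's theorem [16, Ch. 3], the flow of such a field preserves the coordinatewise order, and a solution with $F(\xi(0))\ge0$ is nondecreasing. Since $F(x_0\mathbf 1)\ge0=F(x^*\mathbf 1)$, each $\xi_i$ is nondecreasing and lies in $[x_0,x^*]$.

Symmetry of the payoffs gives $\frac{d}{dx}\overline U(x,x)=2\kappa(x^*-x)$. Thus, for $\xi\in[x_0,x^*]^N$ and $\lambda$ near $1$,
$$\frac{d}{d\lambda}\frac{P_i(\lambda\xi)}\lambda\le-(u_{fn}-u_{ff})x_0^2d_i,\qquad \frac d{d\lambda}W_i(\lambda\xi)\ge-2\kappa|\lambda-1|d_i .$$
For DB and IM we also have $1\le W_i\le2$. So for all three rules there is $c_1>0$ such that
$$\frac d{d\lambda}\frac{F_i(\lambda\xi)}{\lambda}\le-c_1d_i\qquad\text{when }|\lambda-1|\le c_1. \tag{8}$$

### B. Removing the Nonlocal Error

By (6), (7) and the inequality $|a|\le\eta+a^2/\eta$,
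$$|\dot x_i-F_i(x)|\le C_1\Big(\eta d_i+\frac\delta\eta(Q\Gamma)_i\Big). \tag{9}$$
We absorb the last term by a small change of variables.

Let $\Gamma_i'=\Gamma_i+d_i^2$. The Cauchy–Schwarz inequality gives $\dot x_j^2\le2\Theta\Gamma'_j$. Also $-2(Lx)_i\dot x_i\le R_i^2\le d_i^2$. Using $2ab\le4\Theta a^2+b^2/(4\Theta)$, we obtain
$$\dot\Gamma_i=2\sum_jQ_{ij}(x_j-x_i)\dot x_j-2(Lx)_i\dot x_i\le4\Theta\Gamma_i+\tfrac12(Q\Gamma')_i+d_i^2 .$$
Since $(L\Gamma')_i\ge(Q\Gamma')_i-\Theta\Gamma'_i$, it follows that
$$\big((L-\partial_t)\Gamma'\big)_i\ge\tfrac12(Q\Gamma)_i-5\Theta\Gamma_i-2\Theta d_i .$$
On the other hand,
$$\big((L-\partial_t)x^2\big)_i=\Gamma_i-2x_iR_i\ge\Gamma_i-2d_i .$$
Therefore $\psi_i=\Gamma_i'+5\Theta x_i^2$ satisfies
$$0\le\psi_i\le7\Theta,\qquad \big((L-\partial_t)\psi\big)_i\ge\tfrac12(Q\Gamma)_i-12\Theta d_i. \tag{10}$$

Set $x^\pm=x\pm2C_1(\delta/\eta)\psi$. Because $\delta\Theta=\eta^2$, we have $|x^\pm-x|\le14C_1\eta$. As long as $x^\pm$ lie in the cube, (7), (9) and (10) give
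$$\dot x_i^+\le F_i(x^+)+C_2\eta d_i,\qquad \dot x_i^-\ge F_i(x^-)-C_2\eta d_i. \tag{11}$$

### C. Comparison

Choose $C_3>\max(14C_1/x_0,\,2C_2/c_1)$, and put $\lambda_\pm=1\pm C_3\eta$. Take $\eta_0$ so small that $C_3\eta\le\min(c_1,1/2)$ and $\lambda_+x^*\le(1+x^*)/2$. We claim that, in every coordinate and at all times,
$$\lambda_-\xi<x^-\le x\le x^+<\lambda_+\xi. \tag{12}$$

This holds at $t=0$. At a first time of failure the weak inequalities still hold, so $x^\pm$ lie in the cube. Suppose that $x_i^+=\lambda_+\xi_i$ at that time. The sign of the off-diagonal derivatives gives $F_i(x^+)\le F_i(\lambda_+\xi)$. By (8) and (11),
$$\dot x_i^+\le\lambda_+F_i(\xi)-(\lambda_+c_1C_3-C_2)\eta d_i<\lambda_+\dot\xi_i .$$
This is impossible at a first contact. In the same way, $x_i^-=\lambda_-\xi_i$ would give $\dot x_i^->\lambda_-\dot\xi_i$. Hence (12) holds, and $|x-\xi|\le C_3\eta$.

### D. Convergence

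Let $v=x-x^*\mathbf 1$. Write $R_i=-\beta_iv_i+\rho_i$, where
$$\beta_i=\frac\kappa{Z_i}\sum_jQ_{ij}\delta_jx_j(1-x_j),$$
$$\rho_i=\frac1{Z_i}\sum_jQ_{ij}\delta_j\big[\overline U(x_j,y_j)(x_j-\hat x_i)+\kappa x_j(1-x_j)(x_i-y_j)\big].$$
By (12), $\beta_i\ge c_2d_i$ for some $c_2>0$. The Cauchy–Schwarz inequality, (6) and $(\hat x_i-x_i)^2\le\Gamma_i$ give $\rho_i^2\le Cd_i\delta(\Gamma_i+(Q\Gamma)_i)$. Thus
$$v_iR_i\le-\tfrac12c_2d_iv_i^2+C\delta\big(\Gamma_i+(Q\Gamma)_i\big).$$

Take $\pi_i=1/k_i$, $k_i$ and $k_i+1$ for BD, DB and IM, respectively. Then $\pi_iQ_{ij}=\pi_jQ_{ji}$. Consequently,
$$\sum_i\pi_iv_i(Lv)_i=-\tfrac12\sum_i\pi_i\Gamma_i,\qquad \sum_i\pi_i(Q\Gamma)_i\le\Theta\sum_i\pi_i\Gamma_i .$$
Combining these relations,
$$\frac d{dt}\,\frac12\sum_i\pi_iv_i^2\le-\Big(\frac12-2C\eta^2\Big)\sum_i\pi_i\Gamma_i-\frac{c_2}2\sum_i\pi_id_iv_i^2 .$$
For small $\eta_0$ the first term is nonpositive, and so $v(t)\to0$. ∎

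## Appendix C: Proof of Theorem 3

We reduce (5) to a system with only inhibitory interactions, realize that system by blocks, and then sample the network. Every choice is uniform over $\mathcal U\times\mathcal I$, and every estimate is independent of the length of the time interval.

### A. Fast Variables

The following is an elementary form of the usual elimination of a fast variable.

***Lemma 2:*** Let $\mathcal A$ be a compact subset of a Euclidean space. Let $\phi:[0,1]\times\mathcal A\to\mathbb R$ be continuous and $\sigma:\mathcal A\to[0,1]$ be Lipschitz. Let $J\subset[0,1]$ be a closed interval that is a neighborhood of $\mathcal I\cup\sigma(\mathcal A)$ relative to $[0,1]$. Suppose that
$$\phi(x,a)(\sigma(a)-x)>0\qquad\text{for }x\in J,\ x\ne\sigma(a).$$
Given $C,\zeta>0$, the following holds for all large $\Lambda$. Suppose Lipschitz paths $x(t)\in[0,1]$ and $a(t)\in\mathcal A$ satisfy
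$$x(t_0)\in J,\qquad |\dot a|\le C,\qquad |\dot x-\Lambda\phi(x,a)|\le1\qquad(t\ge t_0).$$
Then $|x-\sigma(a)|\le\zeta$ for $t\ge t_0+\zeta$. For all $t\ge t_0$, this distance is at most the larger of $\zeta$ and its value at $t_0$.

*Proof:* Near an endpoint of $J$ other than $0$ or $1$, the field $\phi$ points into $J$ and is bounded away from zero. So $x$ stays in $J$ when $\Lambda$ is large. By compactness, $|\phi|$ has a positive lower bound where $x\in J$ and $|x-\sigma(a)|\ge\zeta$. For large $\Lambda$, the distance therefore decreases at rate at least $1/\zeta$ whenever it exceeds $\zeta$. ∎

### B. Reduction to Inhibitory Interactions

A *circuit* is a finite system of *units*
$$\dot x_A=\mu_A(x^*-x_A)+\kappa x_A(1-x_A)\,h_A(x,x^*),\qquad \mu_A\ge0,\quad\mu_1=0 .$$
We call $h_A$ the *input* of $A$. Equation (5) is a circuit. We simplify the inputs in several steps, all based on the following observation.

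Given a circuit and a tolerance $\epsilon_1$, add finitely many *gates* $\dot x_g=\Lambda\phi_g(x_g,a)$, each satisfying Lemma 2 with a target $\sigma_g$. Here $a$ consists of $\kappa$, $x^*$ and the old coordinates. Rewrite the old equations using the $x_g$, but without using $\Lambda$. Suppose that substituting $x_g=\sigma_g(a)$ recovers the old equations to within $\epsilon_1/2$.

Then, for large $\Lambda$ and small $\epsilon_2$, every $\epsilon_2$-solution of the new system projects to an $\epsilon_1$-solution of the old one. Indeed, the old coordinates have speed bounded independently of $\Lambda$. Lemma 2 applies with any prescribed $\zeta$, and the old coordinates move by only $O(\zeta)$ before the gates settle. We replace $t_0$ by $t_0+\zeta$.

*Step 1: affine inputs.* By the Stone–Weierstrass theorem, each input is uniformly close to a linear combination of exponentials of linear forms in $(x,x^*)$. Approximate each term by a staircase function of its linear form, with small steps. The input is then close to
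$$b_0+\sum_gb_g\mathbf 1[\ell_g>0],\qquad \ell_g\text{ affine in }(x,x^*).$$
For small $\gamma>0$, at most one step of each staircase has $|\ell_g|<\gamma$ at any point. The approximation therefore survives if each indicator is replaced by a $[0,1]$-valued function that is sufficiently close to it where $|\ell_g|\ge\gamma$.

Use the gates
$$\phi_g=(x^*-x_g)+\kappa x_g(1-x_g)\,\beta\ell_g,\qquad J=[0,1].$$
This polynomial in $x_g$ has degree at most two, is positive at $0$ and is negative at $1$. It has exactly one root $\sigma_g\in(0,1)$, which is simple and hence smooth in the parameters. If $|\ell_g|\ge\gamma$, then $\sigma_g-x^*$ has the sign of $\ell_g$, and $\sigma_g(1-\sigma_g)\le1/(\kappa\beta\gamma)$. So for large $\beta$ we may replace each indicator by $x_g$. All inputs are now affine.

*Step 2: linear inputs.* Add a gate with
$$\phi_g=\kappa x_g(1-x_g)x^*,\qquad \sigma_g=1,\qquad J=[\tfrac12\min\mathcal I,\,1].$$
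Replace each constant term $b$ in an input by $bx_g$. All inputs are now linear in $(x,x^*)$.

*Step 3: inputs made of deviations.* Choose $b$ with $\max\mathcal I<b<\min_{\mathcal U}x^*$. Add a gate with
$$\phi_g=\kappa x_g(1-x_g)(x_g-x^*),\qquad \sigma_g=0,\qquad J=[0,b].$$
In the old inputs, replace $x^*$ by $x^*-x_g$, and replace $x_B$ by $(x^*-x_g)-(x^*-x_B)$. Every input now has the form $\sum_BM_{AB}(x^*-x_B)$ with real coefficients.

*Step 4: nonnegative coefficients.* For each unit $B$, add a gate with
$$\phi_g=\kappa x_g(1-x_g)\big[(x^*-x_g)+\rho(x^*-x_B)\big],\qquad \sigma_g=x^*+\rho(x^*-x_B).$$
For small fixed $\rho>0$, a sufficiently large closed interval $J\subset(0,1)$ satisfies Lemma 2. Wherever $x^*-x_B$ has a negative coefficient, replace it by $-(x^*-x_g)/\rho$. Now all $M_{AB}\ge0$.

*Step 5: a reservoir.* Add a gate $o$ with $\phi_o=\kappa x_o(1-x_o)(x^*-x_o)$ and $\sigma_o=x^*$, with $J$ as in Step 4. Replace each term $\mu_A(x^*-x_A)$ by $\mu_A(x_o-x_A)$.

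The resulting field is a uniform limit of fields of the form
$$\dot x_A=\sum_B\frac{\nu_{AB}}{\omega_Am_B}(x_B-x_A)+\kappa x_A(1-x_A)\sum_BM_{AB}(x^*-x_B), \tag{13}$$
where $M_{AB}>0$, $m_A=\sum_BM_{AB}$, $\omega_A>0$, $\nu_{AB}=\nu_{BA}\ge0$ and $\nu_{AA}=0$. To see this, raise the zero entries of $M$ slightly. Put $\nu_{Ao}=\nu_{oA}=\mu_Am_o$ for $A\ne o$, and set the other entries of $\nu$ to zero. Take $\omega_A=1$ for $A\ne1,o$, and let $\omega_o$ be large.

We have thus found a system (13) and $\epsilon'>0$ such that every $\epsilon'$-solution of (13) projects to an $\epsilon$-solution of (5). Since $\mu_1=0$, the weight $\omega_1$ does not affect (13). Choose it so that
$$\omega_1>(1-\epsilon)\sum_A(\omega_A+2). \tag{14}$$

### C. Realization by Blocks

Consider blocks with sizes $p_a>0$ and symmetric edge masses $e_{ab}\ge0$. Put
$$k_a=\frac1{p_a}\sum_be_{ab},\qquad y_a=\frac1{p_ak_a}\sum_be_{ab}x_b .$$
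The block form of the BD dynamics (2) is
$$\dot x_a=\sum_b\frac{e_{ab}}{p_a}\Big[\frac{\overline\Psi_b}{k_b}(x_b-x_a)+wx_b(1-x_b)\Delta(y_b)\Big]. \tag{15}$$

Give each unit $A$ of (13) three blocks: followers $\mathsf F_A$ of size $\theta\omega_A$, sensors $\mathsf S_A$ of size $1$, and emitters $\mathsf E_A$ of size $1$. Let $r$ be large, let $\theta\ge r^2$, and put $w=1/(r\theta^2)$. The only edge masses are:

| Pair of blocks | Edge mass |
|---|---|
| $\mathsf F_A,\mathsf S_A$ | $\theta r\omega_Am_A$ |
| $\mathsf F_A,\mathsf E_A$ | $\theta\omega_A$ |
| $\mathsf S_A,\mathsf E_B$ | $\theta r^2M_{AB}$ |
| $\mathsf F_A,\mathsf F_B$ | $r\nu_{AB}/\theta$ |

In this subsection, implied constants depend on the data of (13), but not on $r$ or $\theta$. Followers in $\mathsf F_A$ have degree $rm_A+O(1)$. Sensors and emitters have degree of exact order $\theta r^2$. Hence
$$wk_{\max}=O(r/\theta),\qquad wk_{\max}^2/k_{\min}=O(r^2), \tag{16}$$
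and every $\overline\Psi_b$ is $1+O(1/r)$.

Take any $\epsilon''$-solution of (15), where $\epsilon''=1/(r\theta^2)$, and write $x_A$ for $x_{\mathsf F_A}$. In the equation of $\mathsf S_A$, the coefficient of $x_A-x_{\mathsf S_A}$ is at least a positive constant times $\theta$. In the equation of $\mathsf E_A$, the coefficient of $x_A-x_{\mathsf E_A}$ is at least a positive constant times $\theta/r$. All other terms in these equations are $O(1)$, and so is $\dot x_A$. Both differences are at most $2\epsilon''$ at time $t_0$. Therefore, at all later times,
$$x_{\mathsf S_A}-x_A=O(1/\theta),\qquad x_{\mathsf E_A}-x_A=O(r/\theta). \tag{17}$$

Followers account for a fraction $O(1/r)$ of the edges of a sensor. Together with (17), this gives
$$m_Ay_{\mathsf S_A}=\sum_BM_{AB}x_B+O(1/r). \tag{18}$$

Now multiply the equation of $\mathsf F_A$ by $\theta^2$. Its terms are as follows.

- The sensors contribute $O(\theta/r)(x_{\mathsf S_A}-x_A)+m_Ax_{\mathsf S_A}(1-x_{\mathsf S_A})\Delta(y_{\mathsf S_A})$.
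- The emitters contribute $O(\theta/r^2)(x_{\mathsf E_A}-x_A)+O(1/r)$.
- The other followers contribute $\sum_B\frac{\nu_{AB}}{\omega_Am_B}(x_B-x_A)+O(1/r)$.
- The permitted error contributes at most $1/r$.

By (17) and (18), the sum is the right side of (13) plus $O(1/r)$. Fix $r$ so large that $(x_A(\theta^2t))_A$ is an $\epsilon'$-solution of (13) for every $\theta\ge r^2$. By (16), this fixes a constant $K$ with $wk_{\max}^2/k_{\min}\le K/2$.

Given $\delta_0$, choose $\theta$ so that $wk_{\max}\le\frac12\min(\delta_0,1)$. Put $\tau=\theta^2$, and mark the blocks $\mathsf F_1,\dots,\mathsf F_D$ of the original units.

### D. The Network and the Process

Choose $\gamma_0>0$ so that all the numbers $\gamma_0e_{ab}/(p_ap_b)$ are at most $1$, and use them as edge probabilities. Give block $a$ exactly $\lceil np_a\rceil$ users, and choose $\alpha$ by $\alpha/(1-\alpha)=w/(\gamma_0n)$. Let $\mathsf A$ be the adjacency matrix.

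With probability tending to one, every user of block $a$ has degree $(1+o(1))\gamma_0nk_a$, and
$$\max_{f,f'\in[-1,1]^N}\big|f^{\mathsf T}(\mathsf A-\mathbb E\mathsf A)f'\big|=o(n^2). \tag{19}$$
Both facts follow from Hoeffding's inequality. For (19), the maximum is attained at sign vectors, and a union bound over the $4^N$ pairs suffices.

With probability tending to one, any two users of a block also have a common neighbor, and any two blocks with $e_{ab}>0$ are joined. The graph of blocks is connected because $M>0$, so the network is connected. Together with (14), this proves (a).

Take any $x\in[0,1]^N$, and compute the $y_b$ from its block averages. By (19), $\sum_b\sum_{j\in b}|y_j-y_b|=o(n)$. Average the right side of (1) over the users $i$ of one block. Replacing each $k_j$ and $y_j$ by its block value costs $o(1)$. For each pair of blocks, the summand is then $\mathsf A_{ij}$ times a fixed combination of $x_j(1-x_i)$ and $(1-x_j)x_i$, with coefficients $O(1/n)$. So (19) allows us to replace $\mathsf A$ by $\mathbb E\mathsf A$ at a further cost of $o(1)$.

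Thus the block averages of $\Phi(x)$ equal the right side of (15) up to $o(1)$, uniformly in $x$ and in the payoffs. For large $n$, the block averages of the solution of (1) form an $\epsilon''$-solution of (15). This proves (b).

Finally, let $Y(t)$ be the vector of block proportions in the process. The uniform estimate just proved applies to every configuration. Hence the drift of $Y$ is the right side of (15) plus $o(1)$.

The martingale part of $Y$ has jumps of size $O(1/n)$, at total rate at most $2N$. Fix $\zeta\in(0,1)$. By the exponential martingale inequality, its oscillation over an interval of length $2$ exceeds $\zeta^2$ with probability at most $e^{-c'n}$, for some $c'>0$ and all large $n$. Also, $|Y(0)-x_0\mathbf 1|\le\zeta$ except with exponentially small probability. For small $c>0$, a union bound makes these estimates hold up to time $\tau e^{cN}+1$ with probability at least $1-e^{-cN}$.

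On that event, put $\hat Y(t)=\zeta^{-1}\int_t^{t+\zeta}Y(s)\,ds$. Then $|Y(s)-\hat Y(t)|=O(\zeta)$ for $t\le s\le t+\zeta$. The derivative of $\hat Y$ is $(Y(t+\zeta)-Y(t))/\zeta$. It differs from the right side of (15), evaluated at $\hat Y(t)$, by $O(\zeta)+o(1)$. For small $\zeta$ and large $n$, the path $\hat Y$ is therefore an $\epsilon''$-solution of (15) within $\epsilon$ of $Y$. This proves (c). ∎

## Appendix D: Proofs of Corollaries 1 and 2

In both cases take $\mathcal I=\{x_0\}$. The coordinates $z'=(z_2,\dots,z_D)$ will form a clock whose equations do not involve $z_1$. We set
$$h_1=\Lambda\big(\sigma(z',x^*)-z_1\big),$$
where $\sigma$ is Lipschitz, takes values in $(0,1)$, and is within $\epsilon/4$ of $x_0$ at $z'=x_0\mathbf 1$.

By Lemma 2, for large $\Lambda$ and small $\epsilon'$, every $\epsilon'$-solution of (5) satisfies $|z_1-\sigma(z',x^*)|\le\epsilon/3$ at all times. Apply Theorem 3 with tolerance $\epsilon'$. By (a), the overall proportion of forwarders is within $2\epsilon'$ of $z_1$, both in (b) and in (c). It remains to make $\sigma(z'(t),x^*)$ follow the target to within $\epsilon/2$.

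*Corollary 1.* Take $D=2$ and $h_2=1$. Let $q$ solve $\dot q=q(1-q)$ with $q(0)=x_0$. It is a homeomorphism from $[0,\infty]$ onto $[x_0,1]$. We can therefore choose $\sigma$ so that
$$|\sigma(q(t),x^*)-g(t,x^*)|\le\epsilon/4\qquad\text{for all }t\text{ and }x^*.$$
As $\epsilon'\to0$, we have $\sup_t|z_2(t)-q(\kappa t)|\to0$. On bounded intervals this follows from Gronwall's inequality. Afterwards both paths remain near $1$, because $z_2$ cannot cross a fixed level in $(0,1)$ downward once $\epsilon'$ is small.

*Corollary 2.* Take $D=3$. Choose a circle of radius $\varrho_0$ that lies in $(0,1)^2$ and passes through $(x_0,x_0)$. Use polar coordinates $(\varrho,2\pi\varphi)$ about its center, with $\varphi=0$ at that point. Choose continuous $h_2,h_3$ so that, near the circle, the clock equations are
$$\dot\varrho=\kappa(\varrho_0-\varrho),\qquad\dot\varphi=\kappa .$$
Choose $\sigma$ within $\epsilon/4$ of $g(\varphi)$ on the circle. Every $\epsilon'$-solution stays within $O(\epsilon')$ of the circle and has $\dot\varphi=\kappa+O(\epsilon')$ after $t_0$. Extend $\varphi$ backward over $[0,t_0]$ with slope $\kappa$. For small $\epsilon'$, this phase has the required properties. ∎
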